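# When do the Bayes estimates under spherically symmetric, convex loss determine the posterior?

Claude

*Autonomous unpublished manuscript*

## Summary

Suppose that the Bayes estimate of $\theta\in\mathbb R^n$ is reported for every convex loss $W(\|\theta-a\|)$, but no risk is reported. We ask whether the posterior can be recovered. Let $k$ be the dimension of the set swept out by the estimates. The posterior is determined if $k>n-1$, which is the generic case. Under mild regularity conditions $k$ is an integer, and the posterior is not determined if $k\le n-2$. For $n\le2$ it is determined unless all the estimates coincide. For $n\ge3$ and $k=n-1$ both answers occur. If elliptically symmetric losses are also admitted, then in every dimension central symmetry is the only obstruction.

*Key words and phrases:* Bayes estimation, spherically symmetric loss, identifiability, balance law, spherical means.

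## 1. Introduction

Umbach [16], extending DeGroot and Rao [5], characterized the minimizers of
$$\int_{\mathbb R^n}W(\|\theta-a\|)\,dF(\theta)$$
for convex, non-decreasing, differentiable $W$. He deduced that the centre of an elliptically symmetric posterior $F$ is a Bayes estimate whatever $W$ is. For such a posterior the estimates reveal very little. Here we ask what they reveal in general.

Let $\mathcal P$ be the class of distributions $F$ on $\mathbb R^n$ with a finite mean $m=m_F$. A finite mean is necessary for any non-constant loss of this kind to have finite risk. Let $\mathcal W$ be the class of non-decreasing, strictly convex, differentiable functions on $[0,\infty)$ with bounded derivative. Each $W\in\mathcal W$ gives a unique Bayes estimate $\delta_F(W)$.

Write $F\sim G$ if $\delta_F=\delta_G$ on $\mathcal W$. Call $F$ *determined* if no other $G\in\mathcal P$ satisfies $G\sim F$. Put
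$$B(F)=\text{closure of }\{\delta_F(W):W\in\mathcal W\},$$
and let $k(F)$ be the Hausdorff dimension of $B(F)$. Finally, put
$$b_F(t)=\int_{\|\theta-m\|\le t}(\theta-m)\,dF(\theta),$$
and call $F$ *balanced* if $b_F\equiv0$. For $n=1$ this means that $F$ is symmetric. We prove the following.

1. If $k(F)>n-1$, then $F$ is determined. This happens whenever the vectors $b_F(t)$ span $\mathbb R^n$.
2. If $n\le2$, then $F$ is determined if and only if it is not balanced.
3. If $F$ has an exponential moment, then $k(F)$ is an integer. If also $k(F)\le n-2$ and $F$ has a density bounded away from zero on some ball, then $F$ is not determined.
4. For every $n\ge3$, there are both determined and undetermined smooth posteriors with $k(F)=n-1$.
5. The estimates under all the losses $W(\|A(\theta-a)\|)$, with $A$ non-singular, determine $F$ if and only if $F$ is not centrally symmetric.

We know of no earlier treatment of this question, even for $n=1$. The closest work concerns the case in which the estimate does not move. Magnanini and Sakaguchi [12] showed that the balance law characterizes stationary critical points of the heat flow. Sakata [15] showed the same for Riesz and Poisson potentials. Existence, uniqueness and continuity of the minimizer are studied by Laugesen [10]. Doksum [6] studied the range of the location measures of an asymmetric law on the line. Lieli and Stinchcombe [11] treat the opposite problem of recovering the loss when the distributions are known.

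Geometric quantiles are known to determine a distribution (Koltchinskii [9]; see also Hallin and Konen [8]). They come from asymmetric losses, and the asymmetry prescribes the gradient of a fixed risk function at each quantile. With symmetric losses one learns only where gradients vanish, and this may be on a thin set that depends on the unknown $F$.

In Section 2 differences of risks are recovered from the estimates. The remaining issue is then whether a measure is determined by its spherical means about the points of $B(F)$, a problem of the type studied by Agranovsky and Quinto [2]. Section 3 contains statements 1 and 2, Section 4 contains statements 3 and 4, and Section 5 contains statement 5.

For a finite signed measure or a density $\mu$ we write
$$V*\mu(a)=\int V(\|\theta-a\|)\,d\mu(\theta).$$
Throughout, $q(r)=r^2/2$.

## 2. Recovering differences of risks

Let $\mathcal V_F$ be the space of $C^1$ functions $V$ on $[0,\infty)$ such that $\sup_{r\le\|\theta\|+t}|V'(r)|$ is $F$-integrable for every $t\ge0$. For $V\in\mathcal V_F$ define
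$$U_F(V,a)=\int\big[V(\|\theta-a\|)-V(\|\theta-m\|)\big]\,dF(\theta).\tag{2.1}$$
The integrand is bounded in absolute value by
$$\|a-m\|\,\sup\{|V'(r)|:r\le\|\theta\|+\|a\|+\|m\|\}.\tag{2.2}$$
In particular $q\in\mathcal V_F$ and $U_F(q,a)=\frac12\|a-m\|^2$, even if $F$ has no second moment.

Let $\mathcal W_F\supset\mathcal W$ consist of the non-decreasing, strictly convex members of $\mathcal V_F$. For $W\in\mathcal W_F$ the function $W(\|x\|)$ is strictly convex on $\mathbb R^n$, and hence so is $U_F(W,\cdot)$. For each unit vector $\xi$, monotone convergence gives $U_F(W,m+t\xi)/t\to\sup W'>0$ as $t\to\infty$. So there is a unique minimizer, again denoted by $\delta_F(W)$.

We shall often use the following standard fact.

**(C)** *If finite convex functions on $\mathbb R^n$ converge pointwise to a finite function with a unique minimizer, then their minimizers converge to it.*

Indeed, the convergence is locally uniform. The values on a small sphere about the limiting minimizer therefore eventually exceed the value at its centre, and convexity puts all minimizers inside that sphere.

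**LEMMA 1.** *If $W\in\mathcal W_F$, then $\delta_F(W)\in B(F)$. If $F\sim G$, then $\delta_F=\delta_G$ on $\mathcal W_F\cap\mathcal W_G$, and in particular $m_F=m_G$.*

PROOF. Define $W_j\in\mathcal W$ by $W_j(0)=W(0)$ and $W_j'=W'/(1+W'/j)$. By (2.2) and dominated convergence, $U_F(W_j,\cdot)\to U_F(W,\cdot)$. Hence $\delta_F(W_j)\to\delta_F(W)$ by (C). The same sequence serves for $G$. For the last assertion take $W=q$. ∎

Let $R_F(W)=-\min_aU_F(W,a)$. This is the regret incurred by using the posterior mean when the loss is $W$. The next lemma computes it from the estimates alone. The proof is the usual envelope argument (see Milgrom and Segal [13]), and (2.3) is the integrated form of the familiar formula for the derivative of Moreau's envelope [14] in its parameter. It is useful here because $U_F(q,\cdot)$ depends on $F$ only through $m$, which is itself a Bayes estimate.

**LEMMA 2.** *For $W,V\in\mathcal W$,*
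$$R_F(W)=\frac12\int_0^\infty\|\delta_F(W+sq)-m\|^2\,ds,\tag{2.3}$$
$$U_F(V,\delta_F(W))=-\frac{d}{ds}R_F(W+sV)\Big|_{s=0+}.\tag{2.4}$$

PROOF. Let $V\in\mathcal W\cup\{q\}$. For $s\ge0$ put $a_s=\delta_F(W+sV)$ and $g(s)=-R_F(W+sV)$. By (C), $a_s$ is continuous. For $s<t$, minimality gives
$$(t-s)U_F(V,a_t)\le g(t)-g(s)\le(t-s)U_F(V,a_s).$$
Hence $g'(s)=U_F(V,a_s)$, which proves (2.4).

Now take $V=q$, and let $c=\sup W'$. Then
$$0\ge g(s)\ge\min_{r\ge0}\,(-cr+sr^2/2)=-c^2/(2s).$$
So $g(s)\to0$ as $s\to\infty$, and integration of $g'$ gives (2.3). ∎

**THEOREM 1.** *Let $F,G\in\mathcal P$ and $D=G-F$. Then $F\sim G$ if and only if, for every bounded Borel function $V$, the function $V*D$ is constant on $B(F)\cup B(G)$.*

PROOF. Let $D_a$ be the image of $D$ under $\theta\mapsto\|\theta-a\|$. The stated condition says that $D_a$ is the same for all $a\in B(F)\cup B(G)$.

Suppose $F\sim G$. Lemma 1 and (2.3) give $R_F=R_G$ on $\mathcal W$. By (2.4) and continuity, $U_F(V,a)=U_G(V,a)$ for all $V\in\mathcal W$ and all $a\in B(F)=B(G)$. That is,
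$$\int V\,d(D_a-D_m)=0\qquad(V\in\mathcal W).$$
The function $cr+e^{-tr}$ belongs to $\mathcal W$ whenever $c\ge t>0$. Using two values of $c$, we find that $D_a-D_m$ has zero Laplace transform. Hence $D_a=D_m$.

Conversely, suppose the condition holds, and let $W\in\mathcal W$. Then $W*G$ and $W*F$ differ by a constant on a set containing both of their unique minimizers. These minimizers must coincide. ∎

## 3. Posteriors that are determined

Let $\mathcal S$ be the space of functions $V$ for which $V(\|x\|)$ is $C^\infty$ on $\mathbb R^n$, with bounded derivatives of every order $\ge2$. Let $\mathcal S^+$ consist of those members for which the Hessian is bounded below by a positive multiple of the identity. Then $q\in\mathcal S^+\subset\mathcal W_F$ for every $F\in\mathcal P$. For $V\in\mathcal S$ the function $U_F(V,\cdot)$ is smooth, and
$$\nabla U_F(V,a)=\int\frac{V'(\|\theta-a\|)}{\|\theta-a\|}\,(a-\theta)\,dF(\theta).\tag{3.1}$$
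Define the subspace $E_F(a)=\{\nabla U_F(V,a):V\in\mathcal S\}$ of $\mathbb R^n$.

**LEMMA 3.** *Let $W\in\mathcal S^+$ and $a=\delta_F(W)$, and let $\Lambda$ be the Hessian of $U_F(W,\cdot)$ at $a$.*

(a) *$B(F)$ contains a smooth manifold through $a$ with tangent space $\Lambda^{-1}E_F(a)$. Hence $k(F)\ge\dim E_F(a)$.*

(b) *If $G\sim F$, $V\in\mathcal S$ and $\nabla U_F(V,a)=0$, then $\nabla U_G(V,a)=0$.*

(c) *$E_F(m)$ is the span of the vectors $b_F(t)$, $t>0$.*

PROOF. (a) Choose $V_1,\dots,V_d\in\mathcal S$ whose gradients (3.1) form a basis of $E_F(a)$. For small $t\in\mathbb R^d$ we have $W+\sum t_iV_i\in\mathcal S^+$. By the implicit function theorem, $\delta_F(W+\sum t_iV_i)$ is smooth in $t$, with partial derivatives $-\Lambda^{-1}\nabla U_F(V_i,a)$ at $t=0$. Its values lie in $B(F)$ by Lemma 1.

(b) For small $\varepsilon$ we have $a=\delta_F(W+\varepsilon V)=\delta_G(W+\varepsilon V)$. So $\nabla U_G(W,a)+\varepsilon\nabla U_G(V,a)=0$ for all small $\varepsilon$.

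(c) By (3.1), a vector $\xi$ is orthogonal to $E_F(m)$ if and only if the finite signed measure $\xi^Tdb_F(r)$ annihilates all the functions $V'(r)/r$ with $V\in\mathcal S$. These include $e^{-tr^2}$ for all $t>0$. So the condition is that $\xi^Tb_F\equiv0$. ∎

It follows that $k(F)\ge1$ when $F$ is not balanced. On the other hand, Theorem 1 of [16] says that $a$ is a Bayes estimate if and only if
$$\Big\|\int_{\theta\ne a}W'(\|\theta-a\|)\frac{a-\theta}{\|\theta-a\|}\,dF(\theta)\Big\|\le W'(0)F(\{a\}).$$
For balanced $F$ the integral vanishes at $a=m$, so $B(F)=\{m\}$. This is the balance law of [12] and [15] in the present setting. A balanced $F$ is never determined, since it has the same estimates as every normal law with mean $m$.

**THEOREM 2.** *If $F\in\mathcal P$ and $k(F)>n-1$, then $F$ is determined.*

PROOF. Let $G\sim F$, and put $w=V*(G-F)$ with $V(r)=e^{-r^2}$. The function $w$ is real analytic and tends to zero at infinity. By Theorem 1 it is constant on $B(F)$.

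The zero set of a non-zero analytic function $u$ has dimension at most $n-1$, because it is covered by the countably many hypersurfaces $\{\partial^\alpha u=0,\ \nabla\partial^\alpha u\ne0\}$. Hence $w$ is constant on $\mathbb R^n$, and so $w=0$. Taking Fourier transforms gives $G=F$. ∎

**COROLLARY 1.** *If the vectors $b_F(t)$ span $\mathbb R^n$, then $F$ is determined. Such $F$ form an open and dense subset of $\mathcal P$ in the Wasserstein metric of order one.*

PROOF. The first assertion follows from Theorem 2 and Lemma 3 with $W=q$. For $V\in\mathcal S$ the gradient of $V(\|x\|)$ is Lipschitz, so $\nabla U_F(V,m_F)$ is continuous in $F$. Thus the condition $E_F(m_F)=\mathbb R^n$ is open.

The condition holds for a finitely supported $F$ whose atoms affinely span $\mathbb R^n$ and have distinct distances from $m_F$. Fix positive weights for at least $n+2$ atoms. These requirements then exclude only a proper algebraic set of positions, so such laws are dense. ∎

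If the likelihood of the observed data is positive for every $\theta$, the posterior determines the prior. The Bayes estimates at a single observation then determine the prior whenever Corollary 1 applies.

On the line and in the plane there is a complete answer.

**THEOREM 3.** *Let $n\le2$ and $F\in\mathcal P$. Then $F$ is determined if and only if it is not balanced, that is, if and only if some two losses in $\mathcal W$ give different Bayes estimates.*

PROOF. Suppose $F$ is not balanced, so that $k(F)\ge1$. By Theorem 2 we need only treat the case $n=2$, $k(F)=1$.

Choose $V_0\in\mathcal S$ with $\nabla U_F(V_0,m)\ne0$. For small $t>0$ the points $\delta_F(q+tV_0)$ trace a regular arc $\Gamma$ that does not contain $m$. Let $a\in\Gamma$. By Lemma 3(a), $\dim E_F(a)\le1$. So $E_F(a)$ is spanned by $\nabla U_F(q,a)=a-m$. Thus for each $V\in\mathcal S$ there is a number $c$ with $\nabla U_F(V+cq,a)=0$.

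Let $G\sim F$. Lemma 3(b) gives $\nabla U_G(V+cq,a)=0$. Since $m_G=m$, subtraction yields
$$\nabla U_G(V,a)=\nabla U_F(V,a)\qquad(a\in\Gamma,\ V\in\mathcal S).$$
The Bessel functions $V(r)=J_0(\lambda r)$ belong to $\mathcal S$. Theorem A.1 of the appendix now gives $G=F$. ∎

## 4. Thin sets of Bayes estimates

We use the following facts from real algebraic geometry ([3], Sections 2.8 and 2.9; [4], Chapter 9).

- The Hausdorff dimension of a semi-algebraic set equals the dimension of its Zariski closure.
- A proper algebraic subset of an irreducible algebraic set has smaller dimension.
- On an algebraic set of dimension $k$, the restrictions of the polynomials of degree at most $d$ form a space of dimension $O(d^k)$.

**LEMMA 4.** *Suppose $\int e^{\kappa\|\theta\|}dF<\infty$ for some $\kappa>0$. Then the Zariski closure $Z$ of $B(F)$ is irreducible and has dimension $k(F)$. In particular, $k(F)$ is an integer.*

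PROOF. Let $C_J$ be the set of even polynomials $P$ of degree exactly $2J$ with $P(0)=0$ and $P''>0$ on $\mathbb R$. It is an open convex subset of $\mathbb R^J$, and it is contained in $\mathcal W_F$. The function $U_F(P,a)$ is a polynomial in $(P,a)$, with positive definite Hessian in $a$. Hence $\delta_F:C_J\to B(F)$ is semi-algebraic and real analytic.

Let $Z_J$ be the Zariski closure of its image. Then $\dim Z_J\le k(F)$. Also $Z_J$ is irreducible, since the analytic functions on the connected set $C_J$ form an integral domain. If $P\in C_J$ and $\varepsilon>0$, then $P+\varepsilon r^{2J+2}\in C_{J+1}$. So (C) gives $Z_J\subset Z_{J+1}$. Each strict inclusion raises the dimension, so the $Z_J$ are eventually equal to a single set $Z$. It remains to prove that $B(F)\subset Z$.

Let $W\in\mathcal W$. Extend $W'$ by zero to negative arguments, and define $W_j$ by $W_j(0)=W(0)$ and $W_j'(r)=j\int_{r-1/j}^rW'$. By (2.2), $U_F(W_j,\cdot)\to U_F(W,\cdot)$. For $r\ge0$ we can write $W_j'(r)=\int_0^rh_j^2$, with $h_j$ bounded and even.

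Polynomials are dense in $L^2(\mathbb R,e^{-\kappa|r|}dr)$. So there are an even polynomial $p_j$ and a number $\varepsilon_j>0$ such that
$$\int_0^\infty|p_j^2+\varepsilon_j-h_j^2|\,e^{-\kappa r}dr\le1/j.$$
Define $P_j\in\bigcup_JC_J$ by $P_j''=p_j^2+\varepsilon_j$. Then $|P_j'(r)-W_j'(r)|\le e^{\kappa r}/j$. By (2.2) and the exponential moment, $U_F(P_j,\cdot)\to U_F(W,\cdot)$. Therefore $\delta_F(W)=\lim\delta_F(P_j)\in Z$. ∎

**THEOREM 4.** *Suppose that $F$ has an exponential moment and dominates a positive multiple of Lebesgue measure on some ball. If $k(F)\le n-2$, then $F$ is not determined. In fact, the differences $G-F$ with $G\sim F$ span an infinite-dimensional space.*

PROOF. Take the centre of the ball as origin. Let $\varphi\ne0$ be a smooth radial function supported in the ball, and let $Z$ be as in Lemma 4. For $W\in\mathcal W$ the function $W*\varphi$ is smooth and radial. By Whitney's theorem on even functions [17], it equals $g(\|a\|^2)$ for some smooth $g$.

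Let $Q$ be a polynomial of degree at most $d$ with $Q(0)=0$. By the chain rule,
$$\partial_i\big(W*Q(\partial)\varphi\big)(a)=\sum_{j=0}^{d+1}Q_{ij}(a)\,g^{(j)}(\|a\|^2),\qquad i=1,\dots,n.\tag{4.1}$$
The $Q_{ij}$ are polynomials of degree at most $d+1$. They depend linearly on $Q$ and do not depend on $W$.

Require every $Q_{ij}$ to vanish on $Z$. This imposes $n(d+2)\,O(d^{k(F)})=O(d^{n-1})$ linear conditions on a space of dimension $\binom{d+n}{n}-1$. So the dimension of the space of solutions tends to infinity with $d$. The map $Q\mapsto Q(\partial)\varphi$ is injective, as the Fourier transform shows.

For a solution $Q$ and small $\varepsilon$, the measure $G=F+\varepsilon\,Q(\partial)\varphi\,d\theta$ belongs to $\mathcal P$. By (4.1), $W*G$ and $W*F$ have the same one-sided directional derivatives at the point $\delta_F(W)\in Z$. These derivatives are non-negative, so that point minimizes the convex function $W*G$. Thus $G\sim F$. ∎

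A symmetry of $F$ confines $B(F)$ to an affine subspace. The next example shows that $Z$ can also be curved. Here and below, $L=\theta_1\partial_2-\theta_2\partial_1$, and $\gamma$ is the standard normal density. The operator $L$ annihilates radial functions and commutes with convolution by them.

**EXAMPLE.** Let $n\ge3$ and $h=\theta_1(\theta_2+\theta_3)$. For small $\varepsilon>0$, let $F$ have density $\gamma+\varepsilon(\theta_3\eta_1+h\eta_2)$. Here $\eta_1,\eta_2$ are smooth, radial and compactly supported, with $0\le\eta_2\not\equiv0$ and
$$\int\theta_3^2\eta_1=0\ne\int\theta_3^2\|\theta\|^2\eta_1.$$
Then $m=0$, and $E_F(0)$ is the third coordinate axis.

Since $h$ is harmonic, the Funk–Hecke formula ([7], Section 3.4) gives $P*(h\eta_2)(a)=h(a)g_P(\|a\|^2)$ for $P\in C_J$. The polynomial $g_P$ is linear in $P$, and is a non-zero constant for $P\in C_2$. Applying $L$ to $P*F$ shows that $g_P(\|a\|^2)\,Lh(a)=0$ at $a=\delta_F(P)$. For $J\ge2$ the first factor is not identically zero on $C_J$, because $C_2$ lies in its closure. By analyticity the second factor vanishes identically. Together with the reflection symmetries, this gives
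$$Z\subset\{a:\ a_1^2=a_2(a_2+a_3),\ \ a_4=\dots=a_n=0\}.$$
This cone contains no plane. So if $Z$ were an affine subspace, Lemma 3(a) would make it the third axis. But for $P\in C_2$ the gradient of $P*F$ is non-zero at $0$, and its first coordinate on that axis is $\varepsilon g_Pa_3$. Thus $\delta_F(P)$ is off the axis, and $Z$ is not flat.

Under the regularity conditions of Theorem 4, only the value $k(F)=n-1$ remains. By Theorem 3, such an $F$ is never determined when $n=1$ and always determined when $n=2$. In higher dimensions $k(F)$ no longer decides the question.

**THEOREM 5.** *Let $n\ge3$.*

(a) *There are distinct, smooth, positive densities $f_\tau$, $|\tau|\le1$, equal to $\gamma$ outside a compact set, which have the same Bayes estimates and have $k=n-1$.*

(b) *There is a smooth, compactly supported density with $k=n-1$ which is determined.*

PROOF. Write $\theta=(x,y)\in\mathbb R^{n-1}\times\mathbb R$ and $H=\{y=0\}$. "Even" and "odd" refer to reflection in $H$. By uniqueness, the Bayes estimates of an even law lie in $H$.

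(a) Let $\eta_1,\dots,\eta_{n-1}$ be non-zero smooth functions with disjoint compact supports in $(0,1)$. Put
$$\psi=y\sum_{i=1}^{n-1}x_i\eta_i(\|\theta\|),\qquad f_\tau=\gamma+\varepsilon(\partial_y\psi+\tau L\psi).$$
For small $\varepsilon>0$ these are positive probability densities. They are distinct, because $L\psi=y(x_1\eta_2-x_2\eta_1)\not\equiv0$.

Let $W\in\mathcal W$, $u_\tau=W*f_\tau$ and $\Psi=W*\psi$. Then
$$u_\tau=u_0+\varepsilon\tau L\Psi,\qquad Lu_0=\varepsilon\,\partial_yL\Psi.$$
Since $u_0$ is even and $L\Psi$ is odd, on $H$ we have
$$\nabla_xu_\tau=\nabla_xu_0,\qquad\partial_yu_\tau=\tau Lu_0.$$
The minimizer of $u_0$ lies in $H$, and both right-hand sides vanish there. So it minimizes every $u_\tau$.

It remains to compute $k$ for $f_0$, which has mean zero. Define $V_j\in\mathcal S$, up to a constant, by $V_j'(r)/r=\int_r^\infty t\eta_j(t)\,dt$. By (3.1) and an integration by parts in $y$,
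$$\partial_iU_{f_0}(V_j,0)=-\varepsilon\int x_ix_jy^2\,\eta_j(\|\theta\|)^2\,d\theta\qquad(i,j\le n-1).$$
This matrix is diagonal and non-singular. Lemma 3(a) and the inclusion $B(f_0)\subset H$ give $k=n-1$.

(b) We first note the following fact.

**(O)** *If $\mu$ is a finite signed measure and $\int e^{-t\|\theta-a\|^2}d\mu=0$ for all $a\in H$ and $t>0$, then $\mu$ is odd.*

Indeed, on expanding the square we see that the image of $\mu$ under $\theta\mapsto(x,\|\theta\|^2)$ has an absolutely convergent Laplace transform that vanishes on an open set. So this image is zero, which means that $\mu$ is odd.

Choose affinely independent points $c_1,\dots,c_n\in H$ with distinct non-zero norms, and positive weights $p_j$ with $\sum p_j=1$ and $\sum p_jc_j=0$. For instance, stretch the vertices of a centred regular simplex by distinct positive factors. Choose $\rho>0$ so that the intervals $I_j=[\|c_j\|-2\rho,\|c_j\|+2\rho]$ are disjoint and lie in $(0,\infty)$. Let $F$ have density $\sum p_j\varphi(\theta-c_j)$, where $\varphi$ is a smooth radial density supported in the ball of radius $\rho$. Let $A_j$ be the closed ball of radius $\rho$ about $c_j$.

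Take $V_j\in\mathcal S$ with $V_j'(r)/r$ equal to $1$ on $I_j$ and to $0$ on the other intervals. Then
$$\nabla U_F(V_j,a)=p_j(a-c_j)\qquad(\|a\|<\rho).\tag{4.2}$$
For small $s\in\mathbb R^n$, the loss $W_s=q+\sum s_jV_j\in\mathcal S^+$ therefore has the Bayes estimate
$$a(s)=\frac{\sum s_jp_jc_j}{1+\sum s_jp_j}.$$
These points fill a neighbourhood $N$ of $0$ in $H$, which we take inside the ball of radius $\rho$. Since $F$ is even, $k(F)=n-1$.

Let $G\sim F$, $D=G-F$, and $w_t(a)=\int e^{-t\|\theta-a\|^2}dD$. By Theorem 1, $w_t$ is constant on $N$. By analyticity and decay at infinity it vanishes on $H$. So $D$ is odd, by (O). Consequently $G(A_j)=p_j$ for each $j$, and $G$ is carried by these balls. For $\|a\|<\rho$ we obtain
$$\nabla U_G(V_j,a)=p_j(a-c_j)-(0,\beta_j),\qquad\beta_j=\int_{A_j}y\,dG.$$
Since $m_G=0$, the equation $\nabla U_G(W_s,a(s))=0$ gives $\sum s_j\beta_j=0$ for all small $s$. Hence every $\beta_j$ is zero, and (4.2) holds for $G$ as well.

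Now let $V\in\mathcal S$ and $a\in N$. The vector $\nabla U_F(V,a)$ lies in $H$, which is spanned by the vectors (4.2). So $\nabla U_F(V-\sum\alpha_jV_j,a)=0$ for some numbers $\alpha_j$. By Lemma 3(b) the same holds for $G$, and therefore $\nabla U_G(V,a)=\nabla U_F(V,a)$.

In particular $\partial_yw_t=0$ on $N$, and hence on $H$. By (O), the measure $y\,dD$ is odd. It is also even, so it is zero. Thus $D$ is an odd measure carried by $H$, and $D=0$. ∎

For $n\ge3$ and $k(F)=n-1$ we have no criterion more explicit than Theorem 1 for telling the two cases apart.

## 5. An application

The planar theorem yields a complete answer in every dimension when the losses may be elliptically symmetric. The result is a converse to the application in [16]. Distinct posteriors share all their Bayes estimates only when they have a common centre of symmetry.

**THEOREM 6.** *Let $F,G\in\mathcal P$. They have the same Bayes estimate under every loss $W(\|A(\theta-a)\|)$, with $W\in\mathcal W$ and $A$ non-singular, if and only if $F=G$ or both are centrally symmetric about the same point.*

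PROOF. By uniqueness, a centre of symmetry is the Bayes estimate under every such loss. This proves sufficiency. For $n=1$ necessity follows from Theorem 3, so let $n\ge2$.

Write $AF$ for the law of $A\theta$. The Bayes estimate in question is $A^{-1}\delta_{AF}(W)$, so the hypothesis says that $AF\sim AG$ for all non-singular $A$. By (C), $\delta_{AF}(W)$ is continuous in $A$ on the space of all matrices. Hence $AF\sim AG$ for singular $A$ too. A law carried by a subspace has its Bayes estimates in that subspace. So $AF\sim AG$, as laws on $\mathbb R^2$, for every $2\times n$ matrix $A$.

Take the common mean as origin. Suppose that one of the two laws, say $F$, is not symmetric about $0$. By the Cramér–Wold theorem there is an $\omega$ such that $\omega^T\theta$ is not symmetric under $F$. For some $W\in\mathcal W$, the law of $\omega^T\theta$ then has a non-zero Bayes estimate.

Fix any $\xi\in\mathbb R^n$, and let $A_\varepsilon\theta=(\omega^T\theta,\ \varepsilon\xi^T\theta)^T$. By continuity, $\delta_{A_\varepsilon F}(W)\ne0$ for small $\varepsilon>0$. So $A_\varepsilon F$ is not balanced, and Theorem 3 gives $A_\varepsilon F=A_\varepsilon G$. Thus $\xi^T\theta$ has the same law under $F$ and $G$. Since $\xi$ was arbitrary, $F=G$. ∎

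## Appendix

We prove the uniqueness result needed for Theorem 3. The use of the Dirichlet spectrum to exclude a closed curve is an idea from the theory of spherical means; see Agranovsky, Berenstein and Kuchment [1].

**THEOREM A.1.** *Let $D$ be a finite signed measure on $\mathbb R^2$, and put $w_\lambda(a)=\int J_0(\lambda\|\theta-a\|)\,dD(\theta)$. Suppose there is a regular arc $\Gamma$ on which $\nabla w_\lambda=0$ for every $\lambda>0$. Then $D=0$.*

PROOF. With $\hat D(\xi)=\int e^{-i\xi^T\theta}dD(\theta)$, we have
$$w_\lambda(a)=\frac1{2\pi}\int_{\|\omega\|=1}e^{i\lambda\omega^Ta}\,\hat D(\lambda\omega)\,d\omega.\tag{A.1}$$
So $w_\lambda$ is real analytic and satisfies $\Delta w_\lambda=-\lambda^2w_\lambda$. By dominated convergence in its definition, it tends to zero at infinity. On $\Gamma$ it equals a constant $c(\lambda)$, which is continuous in $\lambda$.

We first show that $c\equiv0$. Suppose $c(\lambda_0)\ne0$, and write $w=w_{\lambda_0}$. The set
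$$K=\{w=c(\lambda_0),\ \nabla w=0\}$$
is compact. At a point $p\in K$ we have $\Delta w(p)\ne0$, so $\partial_i^2w(p)\ne0$ for some $i$. Near $p$, therefore, $K$ lies in the regular analytic arc $\{\partial_iw=0\}$. Within this arc it is the zero set of an analytic function. So either $p$ is isolated in $K$, or $K$ coincides with the arc near $p$.

The non-isolated points of $K$ thus form a compact analytic curve without boundary. Its component containing $\Gamma$ is a Jordan curve, which bounds a domain $\Omega$. By analytic continuation along the curve, $\nabla w_\lambda=0$ on $\partial\Omega$ for every $\lambda$.

For $\lambda$ near $\lambda_0$ the function $w_\lambda$ is non-zero and vanishes at infinity. So the analytic function $\partial_1w_\lambda$ is not identically zero, and it is a Dirichlet eigenfunction of $\Omega$ with eigenvalue $\lambda^2$. This is impossible for a whole interval of $\lambda$, since the Dirichlet spectrum is countable. Hence $c\equiv0$.

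Now suppose that some $w_\lambda$ is not identically zero, and let $p\in\Gamma$. The first non-zero homogeneous term of its Taylor series at $p$ is harmonic and has degree $d\ge2$. In the plane, the gradient of such a term has norm $C\|a-p\|^{d-1}$ with $C>0$. So $p$ is an isolated critical point of $w_\lambda$, contrary to the hypothesis.

Thus every $w_\lambda$ vanishes. By (A.1) and the uniqueness of Fourier transforms, $\hat D$ vanishes on every circle about the origin. Hence $D=0$. ∎
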